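# Non-Interfering Stochastic Games as Games in Hilbert Space: An Occupancy Measure Approach to Uniform Values and Equilibria without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic game with independent chains, each player privately controls its own Markov chain, and the players interact only through their rewards. Known existence results for long-run equilibria assume that each chain is ergodic and fully observed by its owner. We remove both assumptions, and we also allow a shared hidden Markov environment to drive all the chains. Every finite constant-sum game of this kind has a uniform value, which finite-memory policies guarantee up to any $\epsilon>0$. With any number of players and arbitrary rewards, uniform correlated $\epsilon$-equilibria exist. Uniform Nash $\epsilon$-equilibria exist whenever the environment is static, and hence in all games with independent chains. If the environment moves, they can fail to exist even for two players. The starting point is the conditional factorization of occupancy measures that Wu et al. [1] use for multi-step preference alignment.

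## 1 Introduction

Many multi-agent systems couple their participants only through rewards. In wireless power control, for instance, each user runs a private queue, while its throughput depends on everyone's transmissions. Altman et al. [2, 3] modeled such systems as stochastic games with independent state processes, and later work studied learning in this model [4, 5]. An existence theory for long-run play should meet the following desiderata.

- **Desideratum 1: No ergodicity.** The equilibrium results of [3, 4, 5] require every stationary policy to induce a single recurrent class. This excludes irreversible choices, such as adopting one of two technologies.
- **Desideratum 2: Private, partial information for every player.** A player may observe its own state imperfectly, and different players may hold correlated signals. Existence theorems for hidden states typically need public signals [12] or a better-informed player who controls the state [10, 11].
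- **Desideratum 3: Uniform guarantees.** One policy should be near-optimal for all long horizons, against all history-dependent deviations. In general this is impossible. Two-sided private information can destroy the uniform value [7], and with a hidden state the finite-horizon values need not converge [8].

To our knowledge, it has remained open whether games with independent chains have a value or approximate equilibria under these requirements.

**Table 1:** Existence results for finite games with long-run rewards. "Private" means that every player can have information the others lack. "Hidden" means that part of the state can be unknown to all players. † marks results that need a static environment.

| Work | Setting | No ergodicity | Private | Hidden |
|---|---|---|---|---|
| Mertens–Neyman [6] | zero-sum | ✓ | ✗ | ✗ |
| Flesch et al. [9] | $n$ players, product state | ✓ | ✗ | ✗ |
| Altman et al. [3], Etesami [4] | $n$ players, independent chains | ✗ | ✓ | ✗ |
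| Rosenberg et al. [14], Chatterjee et al. [16] | one player | ✓ | – | ✓ |
| Gensbittel et al. [11] | zero-sum, informed controller | ✓ | ✗ | ✓ |
| Chatterjee et al. [12] | zero-sum, Doeblin condition | ✗ | ✗ | ✓ |
| **This work** | non-interfering: value, correlated, Nash† | ✓ | ✓ | ✓ |

We settle the question. We work in the larger class of *non-interfering* games, in which no player's actions affect another player's state or observations.

The main tool comes from Wu et al. [1]. They observe that two conversations generated from one prompt are independent given that prompt. Their finite-horizon game is therefore bilinear in the conditional occupancy measures, and mirror descent solves it. We condition instead on the whole trajectory of a hidden environment. The long-run reward then becomes an inner product in a Hilbert space, where regret bounds do not depend on the dimension. This gives the uniform value and correlated equilibria (Theorems 1 and 2).

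Nash equilibria need a fixed point, and hence compactness. We obtain it by showing that every finite partially observable Markov decision process (POMDP) has a period by which all finite-memory behavior can be delayed (Theorem 3). Two counterexamples show that the hypotheses cannot be dropped (Theorem 4 and Proposition 1). Related work is discussed in Appendix A.

## 2 Problem setting: Non-interfering stochastic games

### 2.1 Notation

Players are indexed by $i\in[n]$, stages of play by $h$, and iterations of an algorithm by $t$. The superscript $-i$ refers to all players except $i$. Random states and actions are capitalized, and $z_{1:h}=(z_1,\dots,z_h)$. All state, action and observation sets are finite.

### 2.2 Problem formulation

The *environment* is an uncontrolled Markov chain $(Z_h)_{h\ge1}$ on $\mathcal Z$ with initial law $\nu$. Player $i$ has states $\mathcal S^i$, actions $\mathcal A^i$ and an observation map $o^i$ on $\mathcal S^i$. Its state evolves by

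$$S^i_1\sim\nu^i(\cdot\mid Z_1),\qquad S^i_{h+1}\sim f^i(\cdot\mid S^i_h,A^i_h,Z_{h+1}),$$

with independent draws for different players. A *policy* $\pi^i$ chooses $A^i_h$, possibly at random, from the observations $o^i(S^i_1),\dots,o^i(S^i_h)$ and the player's own past actions. Noisy observations can be included in the state.

The reward $r^i(Z_h,S_h,A_h)\in[0,1]$ depends on all states and actions and is not observed. We write

$$J^i_H(\pi)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H r^i(Z_h,S_h,A_h),$$

and $J^i(\pi)=\lim_H J^i_H(\pi)$ when the limit exists. The environment is *static* if $Z_h=Z_1$ for all $h$. The game is *constant-sum* if $n=2$ and $r^2=1-r^1$. In that case we write $J$ for $J^1$.

**Example 1 (Independent chains).** With $|\mathcal Z|=1$ and $o^i$ the identity, we recover the model of [3], without its side constraints or its ergodicity assumption.

**Example 2 (Shared prompt).** A static $Z$ can encode a common prompt as in [1], an unknown parameter, or arbitrarily correlated initial states.

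**Example 3 (Hidden market).** Let $Z_h$ be an evolving demand that firms measure with correlated errors. Each firm makes irreversible investments that its rivals do not see.

**Definition 1 (Uniform value and equilibria).**

1. A constant-sum game has *uniform value* $v$ if, for every $\epsilon>0$, there are $\pi^1,\pi^2$ and $H_0$ such that $J_H(\pi^1,\sigma^2)\ge v-\epsilon$ and $J_H(\sigma^1,\pi^2)\le v+\epsilon$ for all $H\ge H_0$ and all policies $\sigma^1,\sigma^2$.
2. A profile $\pi$ is a *uniform Nash $\epsilon$-equilibrium* if each $J^i(\pi)$ exists and there is $H_0$ such that $J^i_H(\sigma,\pi^{-i})\le J^i_H(\pi)+\epsilon$ for all $H\ge H_0$, all $i$ and all policies $\sigma$.
3. Suppose that before stage 1 a mediator, independently of the game, draws a profile of messages from a finite set and privately sends each player its own message. A uniform Nash $\epsilon$-equilibrium of such an extended game is a *uniform correlated $\epsilon$-equilibrium*.

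### 2.3 Useful facts in POMDPs

A *controller* consists of a finite memory set, an initial memory $M_0$, and two deterministic maps. It plays by $M_h=\mathrm{upd}(M_{h-1},o^i(S^i_h))$ and $A^i_h=\mathrm{act}(M_h)$.

A *finite-memory policy* is a private lottery, drawn before stage 1, over finitely many controllers. By Kuhn's theorem it is equivalent to a policy. A profile of controllers induces a finite Markov chain, so $J^i$ exists for all finite-memory profiles.

**Fact 1** ([14, 15, 16]). In a finite POMDP with any initial law, the optimal $H$-stage average reward converges as $H\to\infty$. Its limit is the supremum of the expected long-run average reward over deterministic finite-memory strategies.

**Lemma 1 (Best responses).** *Let the opponents of player $i$ use a finite-memory profile drawn secretly from a finitely supported distribution $\rho$. Then*

$$\lim_{H\to\infty}\ \sup_{\sigma}J^i_H(\sigma,\rho)=\sup_c J^i(c,\rho),$$

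*where $\sigma$ ranges over all policies and $c$ over controllers.*

### 2.4 The occupancy measure view

Time-averaged occupancy measures, as used in [3, 4], do not determine the reward without ergodicity. For example, two deterministic cycles on the same two states agree either always or never, although both have uniform time averages.

Following [1], we keep the stage index and condition on what the players share:

$$d^{\pi^i}_h(s,a\mid z_{1:h})=\Pr(S^i_h=s,\ A^i_h=a\mid Z_{1:h}=z_{1:h}).$$

**Lemma 2 (Factorization).** *The measure $d_h^{\pi^i}$ does not depend on $\pi^{-i}$. Given $Z_{1:h}$, the law of $(S_h,A_h)$ is $\prod_i d_h^{\pi^i}(\cdot\mid Z_{1:h})$.*

Lemmas 1 and 2 are proved in Appendix B.1.

Consider uniformly bounded sequences $x=(x_h)_{h\ge1}$ of maps $x_h:\mathcal Z^h\to\mathbb R^{\mathcal S^i\times\mathcal A^i}$. Let $\mathrm{LIM}$ be the limit along a fixed nonprincipal ultrafilter, and set

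$$\langle x,y\rangle=\mathop{\mathrm{LIM}}_{H}\ \frac1H\sum_{h=1}^H\mathbb E\big[x_h(Z_{1:h})\cdot y_h(Z_{1:h})\big].$$

This form is symmetric, bilinear and positive semidefinite. Quotienting by null vectors and completing gives a Hilbert space $\mathcal H^i$.

Let $\mathcal F^i\subset\mathcal H^i$ be the closure of $\{d^{\pi}:\pi\text{ a finite-memory policy of player }i\}$. It is convex, because lotteries average occupancy measures. Its diameter is at most $\sqrt2$, which bounds the Euclidean distance between two probability vectors.

Define the reward vector faced by player $i$ as

$$g^i_h(\pi^{-i})(s^i,a^i\mid z_{1:h})=\sum_{s^{-i},a^{-i}}r^i(z_h,s,a)\prod_{j\ne i}d^{\pi^j}_h(s^j,a^j\mid z_{1:h}).$$

Its entries lie in $[0,1]$. By Lemma 2, every finite-memory profile satisfies

$$J^i(\pi)=\langle d^{\pi^i},g^i(\pi^{-i})\rangle,\qquad \|g^i(\pi^{-i})\|^2\le K:=\max_j|\mathcal S^j||\mathcal A^j|. \tag{1}$$

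Neither $K$ nor the diameter bound depends on the amount of memory used.

## 3 Algorithm and existence guarantees

Algorithm 1 runs Euclidean mirror ascent [17] on the sets $\mathcal F^i$. We use it to prove existence and do not claim that its steps are computable.

> **Algorithm 1** (Mirror ascent on long-run occupancy measures)
>
> **Input:** number of iterations $T$, step size $\beta=\sqrt{2/(KT)}$, points $x^i_1\in\mathcal F^i$.
>
> **For** $t=1,\dots,T$:
> 1. Each player picks a finite-memory policy $\pi^i_t$ with $\|d^{\pi^i_t}-x^i_t\|\le T^{-1/2}$.
> 2. With $g^i_t=g^i(\pi_t^{-i})$, each player sets $x^i_{t+1}=\arg\max_{x\in\mathcal F^i}\ \beta\langle x,g^i_t\rangle-\tfrac12\|x-x^i_t\|^2$.
>
> **Output:** the uniform lottery $\bar\pi^i$ over $\pi^i_1,\dots,\pi^i_T$.

### 3.1 Guarantees for an arbitrary environment

**Theorem 1 (Uniform value).** *Every constant-sum non-interfering game has a uniform value $v$. For $T\ge144K/\epsilon^2$, the finite-memory policies returned by Algorithm 1 guarantee $v$ up to $\epsilon$ for all sufficiently long horizons.*

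In particular, the $H$-stage values converge to $v$. The proof is in Appendix B.2.

Running the same update on several time scales, as in the swap-regret reduction of [18, 19], handles general rewards. The proof is in Appendix B.3.

**Theorem 2 (Correlated equilibria).** *For every $\epsilon>0$, every $n$-player non-interfering game has a uniform correlated $\epsilon$-equilibrium in finite-memory policies.*

### 3.2 Nash equilibria for a static environment

**Theorem 3 (Nash equilibria).** *For every $\epsilon>0$, every $n$-player non-interfering game with a static environment has a uniform Nash $\epsilon$-equilibrium in finite-memory policies.*

In a static environment, the occupancy measures of a controller are asymptotically periodic. The difficulty is that their period can grow without bound as the memory grows.

We show that there is an integer $p$, depending only on the numbers of states, such that the long-run behavior of any controller can be delayed by any multiple of $p$ with arbitrarily small error. Averaging over delays reduces the game to a compact, finite-dimensional game between $p$-periodic sequences. The proof is in Appendix B.4.

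## 4 Counterexamples

Theorem 2 cannot be strengthened to Nash equilibria, and Theorem 3 does not extend to all environments.

**Theorem 4.** *There are a two-player non-interfering game and $\epsilon_0>0$ with no uniform Nash $\epsilon_0$-equilibrium. In this game, each player observes its own state and makes at most one irreversible move.*

The environment in this example writes out the players' types in a Bayesian game, one digit per stage. The proof is in Appendix B.5.

Theorem 1 fails under either kind of interference, even in a single direction. The proof, a standard timing argument, is in Appendix B.6.

**Proposition 1.** *The uniform value can fail to exist if the model is changed only by letting (a) the observations, or (b) the transitions, of player 2 depend on the state of player 1.*

## 5 Conclusion

Conditional factorization makes long-run rewards in non-interfering games multilinear on bounded subsets of Hilbert spaces. As a result, the uniform value and uniform correlated $\epsilon$-equilibria exist with no recurrence or observability assumption. Uniform Nash $\epsilon$-equilibria exist for independent chains, but not for every shared environment. Remaining questions are listed in Appendix C.

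## Contents of the Appendix

- Appendix A reviews earlier work and identifies the ideas borrowed from it.
- Appendix B proves all statements.
- Appendix C discusses limitations and open directions.

## A Related work

**Independent chains.** Products of stationary occupancy measures underlie [2–5], and [2, 3] also treat side constraints, which we do not. Stagewise bilinear formulations go back at least to finite-horizon search games [25]. We take from Wu et al. [1] the stagewise factorization *conditional on shared randomness*, together with the use of mirror descent on the lifted game. They study convergence rates and mention infinite-horizon rates as future work. They do not consider hidden states, general-sum rewards or uniform equilibria. In the product games of [9], states are public, and equilibria can rely on players monitoring one another.

**Long-run games with hidden states.** Fact 1 is the one-player case of Theorem 1, and we use it as a black box. For several players, [10, 11] assume an ordering of the players' information, while [12, 13] assume a Doeblin or weak communication condition. These works allow interference, so they are incomparable with ours. The labeled supports in Appendix B.4 adapt the "super-supports" of [16]. There the labels record long-run rewards. Here they record phases, which is what lets us control time delays.

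**Bayesian games without approximate equilibria.** Simon and Tomkowicz [20] constructed a three-player Bayesian game on a Cantor set with no measurable $\epsilon$-equilibrium. A later construction uses group actions [21]. We borrow their scheme, in which one player copies, another computes a parity, and the resulting rule contradicts measurability. The new requirement in Theorem 4 is that a *finite Markov chain* generate the types. We meet it with affine maps of the 2-adic integers, which finite automata can compute [23]. Property (T) replaces the independence used in [20].

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The opponents use one of finitely many profiles of controllers. Take as hidden state the index of this profile, their memories, $Z_h$ and $S_h$. Their actions are functions of this state, so player $i$ faces a finite POMDP.

Add a dummy stage 0 that delivers the first observation. This changes $H$-stage averages by $O(1/H)$, and the deterministic finite-memory strategies of the POMDP become exactly our controllers. Fact 1 gives the claim. ∎

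*Proof of Lemma 2.* For a history $\xi^i=(s^i_1,a^i_1,\dots,s^i_h,a^i_h)$, set

$$w^i(\xi^i\mid z_{1:h})=\nu^i(s^i_1\mid z_1)\prod_{k<h}f^i(s^i_{k+1}\mid s^i_k,a^i_k,z_{k+1})\prod_{k\le h}\pi^i\big(a^i_k\mid o^i(s^i_1),a^i_1,\dots,o^i(s^i_k)\big).$$

Summing backward from $a^i_h$ shows that $w^i(\cdot\mid z_{1:h})$ is a probability distribution. It does not involve $\pi^{-i}$. The probability of the joint history is $\Pr(z_{1:h})\prod_iw^i(\xi^i\mid z_{1:h})$. Taking marginals proves both claims. ∎

### B.2 Proof of Theorem 1

**Lemma 3.** *Suppose a player performs the updates of Algorithm 1 with arbitrary vectors $g_t$ satisfying $\|g_t\|^2\le K$. Then*

$$\sup_{x\in\mathcal F^i}\frac1T\sum_{t=1}^T\langle x-d^{\pi_t},g_t\rangle\le\delta_T:=3\sqrt{K/T}.$$

*Proof.* The point $x_{t+1}$ is the projection of $x_t+\beta g_t$ onto the closed convex set $\mathcal F^i$. Hence, for $x\in\mathcal F^i$,

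$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\beta\langle x-x_t,g_t\rangle+\beta^2K.$$

Summing and using $\|x_1-x\|^2\le2$ gives

$$\sum_t\langle x-x_t,g_t\rangle\le\frac1\beta+\frac{\beta KT}2=\sqrt{2KT}.$$

Replacing each $x_t$ by $d^{\pi_t}$ adds at most $\sqrt{KT}$ in total. ∎

*Proof of Theorem 1.* Let $\underline v=\sup_{\pi^1}\inf_{\pi^2}J$ and $\overline v=\inf_{\pi^2}\sup_{\pi^1}J$, with both players restricted to finite-memory policies. Then $\underline v\le\overline v$.

Apply Lemma 3 to both players, use (1), and add the two bounds. Since $J^2=1-J^1$, the terms $J(\pi_t^1,\pi_t^2)$ cancel. This leaves

$$\overline v-\underline v\ \le\ \sup_cJ(c,\bar\pi^2)-\inf_cJ(\bar\pi^1,c)\ \le\ 2\delta_T,$$

where $c$ ranges over controllers. As $T$ is arbitrary, $\overline v=\underline v=:v$.

Since $\inf_cJ(\bar\pi^1,c)\le v\le\sup_cJ(c,\bar\pi^2)$, both of these quantities are within $2\delta_T$ of $v$. Lemma 1 extends the bounds to arbitrary policies:

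$$\lim_H\ \inf_\sigma J_H(\bar\pi^1,\sigma)\ge v-2\delta_T,\qquad \lim_H\ \sup_\sigma J_H(\sigma,\bar\pi^2)\le v+2\delta_T.$$

For $T\ge144K/\epsilon^2$ we have $2\delta_T\le\epsilon/2$, so the required $H_0$ exists. ∎

### B.3 Proof of Theorem 2

Choose $L$ and $T$ with $1/L+\delta_T<\epsilon$, and consider rounds $t=1,\dots,T^L$. For $0\le\ell\le L$, partition the rounds into consecutive *$\ell$-blocks* of length $T^\ell$.

For each $\ell\in[L]$, player $i$ runs a fresh copy of its update from Algorithm 1 in every $\ell$-block. This copy makes one iteration per $(\ell-1)$-block and holds its policy fixed during that block. Let $\pi^i_{t,\ell}$ be its policy in round $t$, and let $\pi^i_t$ be the uniform lottery over $\pi^i_{t,1},\dots,\pi^i_{t,L}$. At the end of an $(\ell-1)$-block $I$, the copy receives the vector

$$g^i_I=\frac1{|I|}\sum_{t\in I}g^i(\pi_t^{-i}).$$

The policies in round $t$ depend only on earlier rounds, so the construction is well defined.

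The mediator draws $t$ and levels $\ell^1,\dots,\ell^n\in[L]$ uniformly and independently. It tells player $i$ the level $\ell^i$ and the $(\ell^i-1)$-block containing $t$. This message determines $\pi^i_{t,\ell^i}$, which the player is asked to use.

Fix $i$. Let $b_\ell\in[0,1]$ be the average, over $\ell$-blocks $I$, of $\sup_{x\in\mathcal F^i}\langle x,g^i_I\rangle$. Applying Lemma 3 in every $\ell$-block shows that following the recommendation earns a long-run reward of at least

$$\frac1L\sum_{\ell=1}^Lb_\ell-\delta_T.$$

Given a message $(\ell,I)$, the opponents use $\pi_t^{-i}$ with $t$ uniform in $I$. Apply Lemma 1 to each of the finitely many messages. The best $H$-stage reward of a deviating player then converges to $\frac1L\sum_{\ell=1}^Lb_{\ell-1}$.

The limiting gain from deviating is therefore at most $(b_0-b_L)/L+\delta_T<\epsilon$. ∎

### B.4 Proof of Theorem 3

In a static environment, $d^\pi_h$ is a kernel from $\mathcal Z$ to $\mathcal S^i\times\mathcal A^i$. Discard the values $z$ with $\nu(z)=0$, and use the norm $|d|=\sum_z\nu(z)\|d(\cdot\mid z)\|_1$.

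A controller induces a finite Markov chain. Hence, for each finite-memory policy $\pi$, there is a unique periodic sequence $(e^\pi_h)_{h\in\mathbb Z}$ with $|d^\pi_h-e^\pi_h|\to0$.

**Lemma 4 (Delay lemma).** *Let $\mathcal X=\mathcal Z\times\mathcal S^i$ and $N=(|\mathcal X|+1)^{|\mathcal X|}$. For every controller $c$, every nonnegative multiple $\Delta$ of $N!$ and every $\delta>0$, there is a controller $c'$ with $|e^{c'}_h-e^c_{h-\Delta}|\le2\delta$ for all $h$.*

*Proof.* Write $X_h=(Z_1,S^i_h)$. Under $c$, the pair $Y_h=(X_h,M_h)$ is a finite Markov chain. Split each of its recurrent classes into cyclic classes. Let $\theta$ be the permutation that sends each cyclic class to the next one.

Let $\mu_C$ be the stationary law of the recurrent class containing the cyclic class $C$, conditioned on $C$. From any state of $C$, the law of the chain after $k$ steps differs from $\mu_{\theta^kC}$ by $o(1)$.

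*Step 1: Short loops exist.* A *word* $w=(m_0;o_1,\dots,o_k)$ consists of a memory followed by observations. It determines memories $m_j=\mathrm{upd}(m_{j-1},o_j)$. The chain *reads* $w$ if at some stage its memory is $m_0$ and its next $k$ observations are $o_1,\dots,o_k$.

Let $U_0$ be the set of $x$ such that $(x,m_0)$ is recurrent. Let $U_j$ be the set of states with observation $o_j$ that can be reached in one step from $U_{j-1}$ under the action $\mathrm{act}(m_{j-1})$. Recurrent classes are closed, so $(x,m_j)$ is recurrent for every $x\in U_j$. Define

$$\lambda_j(x)=\begin{cases}\theta^{-j}\big(\text{cyclic class of }(x,m_j)\big)&\text{if }x\in U_j,\\ \bot&\text{otherwise.}\end{cases}$$

Every value other than $\bot$ is the cyclic class of $(x_0,m_0)$ for some $x_0\in U_0$. Given $m_0$, there are therefore at most $N$ possible maps $\lambda_j$.

Call $w$ a *loop* if $\lambda_j=\lambda_k$ for some $j<k$. Take the least such $j$, and call $\ell=k-j$ the *lag*. By the pigeonhole principle, every word with $N$ observations has a prefix that is a loop. The lag of this prefix is at most $N$, so it divides $\Delta$.

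*Step 2: A loop permits an exact rewind.* Suppose the chain is in a recurrent class and has just read a loop $w$. Its current state $x$ lies in $U_k$. Put $C=\lambda_k(x)=\lambda_j(x)$. Then

$$(x,m_k)\in\theta^kC\qquad\text{and}\qquad(x,m_j)\in\theta^jC.$$

Overwriting the memory $m_k$ by $m_j$ therefore keeps the chain in the same recurrent class and applies $\theta^{-\ell}$ to its cyclic class. This holds whatever the hidden state $x$ is.

*Step 3: The new controller.* Choose $h_0$ such that $Y_{h_0}$ is recurrent with probability at least $1-\delta$. The controller $c'$ simulates $c$ with the following changes.

- From stage $h_0$, it records the word being read until this word first becomes a loop $w$, with lag $\ell$.
- It then repeats the following $\Delta/\ell$ times: wait until $w$ has been read again in full, and rewind as in Step 2.
- After the last rewind, it follows $c$ forever.

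This requires only bounded counters and a bounded buffer, so $c'$ is a controller.

Condition on $Y_{h_0}=y$ for a recurrent state $y$ in a cyclic class $C$, and on the recorded loop $w$. This word has positive probability of being read from $y$. By Step 2, every wait begins in the recurrent class of $y$, where the unmodified chain visits $y$ infinitely often. Hence every wait ends almost surely.

After the last rewind, the simulated chain at stage $h$ lies in $\theta^{h-h_0-\Delta}C$. By the strong Markov property and dominated convergence, its law differs from $\mu_{\theta^{h-h_0-\Delta}C}$ by $o(1)$. The same is true of $Y_{h-\Delta}$ under $c$, given $Y_{h_0}=y$.

The event that $Y_{h_0}$ is transient contributes at most $2\delta$ to the $\ell_1$ distance. Thus $\limsup_h|d^{c'}_h-d^c_{h-\Delta}|\le2\delta$. Periodicity of $e^c$ and $e^{c'}$ gives the bound for every $h$. ∎

*Proof of Theorem 3.* Let $p$ be a common multiple of the numbers $N!$ of all players. Let $\mathcal E^i$ be the set of $p$-periodic sequences that are uniform limits of sequences $e^\pi$, where $\pi$ is a finite-memory policy of player $i$. This is a closed, bounded, convex set in a finite-dimensional space.

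For a controller $c$ whose sequence $e^c$ has period $q$, define

$$\bar e^{\,c}_h=\frac1q\sum_{k=0}^{q-1}e^c_{h-kp}.$$

This sequence is $p$-periodic. Apply Lemma 4 with $\Delta=kp$ for each $k$, and take the uniform lottery over the resulting controllers. This shows that $\bar e^{\,c}\in\mathcal E^i$. In particular, $\mathcal E^i$ is nonempty.

For periodic sequences of kernels $e^1,\dots,e^n$, let $V^i(e)$ be the average over a common period of

$$\sum_z\nu(z)\sum_{s,a}r^i(z,s,a)\prod_je^j_h(s^j,a^j\mid z).$$

The function $V^i$ is multilinear, and it is 1-Lipschitz in each argument for the norm $\sup_h|\cdot|$. By Lemma 2, $J^i(\pi)=V^i(e^{\pi^1},\dots,e^{\pi^n})$ for finite-memory profiles. If $e^{-i}$ is $p$-periodic, shifting time by multiples of $p$ gives

$$V^i(e^c,e^{-i})=V^i(\bar e^{\,c},e^{-i}). \tag{2}$$

By Kakutani's theorem, the game with strategy sets $\mathcal E^i$ and payoffs $V^i$ has an equilibrium $e_*$. Choose finite-memory policies $\pi^j$ with $\sup_h|e^{\pi^j}_h-e^j_{*,h}|\le\delta$. For every controller $c$ of player $i$, equation (2) yields

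$$J^i(c,\pi^{-i})\le V^i(\bar e^{\,c},e_*^{-i})+n\delta\le V^i(e_*)+n\delta\le J^i(\pi)+2n\delta.$$

Take $2n\delta<\epsilon$ and apply Lemma 1. ∎

### B.5 Proof of Theorem 4

We first build a Bayesian game with no approximate equilibrium, and then realize it with finitely many states.

**Step 1: An expanding family.** The affine group $\Gamma=SL_3(\mathbb Z)\ltimes\mathbb Z^3$ has property (T) [22, §1.7]. That is, there are a finite symmetric set $Q\subset\Gamma$ and $\kappa>0$ such that

$$\max_{\gamma\in Q}\|\gamma\varphi-\varphi\|\ge\kappa\|\varphi\|$$

for every vector $\varphi$ in every unitary representation without nonzero invariant vectors.

In such a representation, the operator $\frac12I+\frac1{2|Q|}\sum_{\gamma\in Q}\gamma$ is positive semidefinite and has norm at most $1-\kappa^2/(4|Q|)$. Expanding a high power of it gives a list $\gamma_1,\dots,\gamma_D\in\Gamma$, with repetitions, such that

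$$\Big\|\frac1D\sum_{j=1}^D\varphi\circ\gamma_j\Big\|_2\le\frac14\|\varphi\|_2 \tag{3}$$

for every ergodic probability-preserving action of $\Gamma$ and every mean-zero $\varphi\in L^2$.

**Step 2: The Bayesian game.** Let $\mathbb Z_2$ denote the 2-adic integers. Give $\Omega=\mathbb Z_2^3$ its Haar measure, which $\Gamma$ preserves. Fix a power of two $B\ge\max(2^{D+1},120D)$, and set

$$\epsilon_0=\frac1{200BD(D+1)}.$$

Write $x=\sum_{h\ge1}x_hB^{h-1}$ with digits $x_h\in\{0,\dots,B-1\}^3$. Under Haar measure the digits are independent and uniform. Let $\mathsf sx=(x-x_1)/B$ be the shift.

The lowest bits of the first coordinate of $x_1$ give bits $u_0,\dots,u_D$. The second coordinate $k$ of $x_1$ gives a threshold $\tau=(k+\frac12)/B$. Thus $u$, $\tau$ and $\mathsf sx$ are independent. For $b\in\{0,1\}^D$, let

$$\chi_u(b)=\Big(u_0+\sum_{j=1}^Du_jb_j\Big)\bmod2.$$

Player 1 sees $x\in\Omega$ and picks $a\in\{0,1\}$. Player 2 sees $y\in\Omega$ and picks $b\in\{0,1\}^D$. Nature secretly draws $j$ uniformly from $\{0,\dots,D\}$.

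- If $j=0$, then $x$ is Haar distributed and $y=\mathsf sx$. Player 1 receives $\chi_u(b)$ if $a=1$ and $\tau$ if $a=0$. Player 2 receives 0.
- If $j\ge1$, then $y$ is Haar distributed and $x=\gamma_jy$. Player 2 receives $\mathbf 1\{b_j=a\}$. Player 1 receives 0.

Suppose, for a contradiction, that measurable strategies $\alpha(x)=\Pr(a=1\mid x)$ and $\psi(\cdot\mid y)$ form an $\epsilon_0$-equilibrium for the expected payoffs.

**Step 3: The equilibrium nearly follows a parity rule.** Define

$$\bar\chi(x)=\mathbb E_{b\sim\psi(\cdot\mid\mathsf sx)}\chi_u(b),\qquad a^*(x)=\mathbf 1\{\bar\chi(x)>\tau\},$$

$$b^*(y)=\big(a^*(\gamma_jy)\big)_{j=1}^D,\qquad \hat a(x)=\chi_u\big(b^*(\mathsf sx)\big).$$

Player 1 can deviate to $a^*$, so

$$\mathbb E\big[|\bar\chi-\tau|\,|\alpha-a^*|\big]\le(D+1)\epsilon_0.$$

The threshold $\tau$ is independent of $\bar\chi$ and is uniform on $B$ points with spacing $1/B$. Hence $\Pr(|\bar\chi-\tau|<\frac1{2B})\le1/B$, and

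$$\eta:=\mathbb E|\alpha-a^*|\le\frac1B+2B(D+1)\epsilon_0.$$

If player 2 deviates to $b^*$, it fails to match $a$ with probability $\eta$ for each $j\ge1$. Its equilibrium strategy therefore satisfies

$$\sum_{j\ge1}\Pr(b_j\ne a\mid j)\le D\eta+(D+1)\epsilon_0.$$

Let $\rho(y)=\psi(b\ne b^*(y)\mid y)$. Given $j\ge1$, the event $b_j\ne b_j^*(y)$ implies $b_j\ne a$ or $a\ne a^*(x)$. A union bound gives $\mathbb E\rho\le2D\eta+(D+1)\epsilon_0$.

Next, $|\bar\chi(x)-\hat a(x)|\le\rho(\mathsf sx)$. So $a^*(x)\ne\hat a(x)$ forces $\tau$ to lie within $\rho(\mathsf sx)$ of the endpoint $\hat a(x)\in\{0,1\}$. Given $u$ and $\mathsf sx$, this has probability at most $\rho(\mathsf sx)+1/B$. Consequently,

$$\Pr(a^*\ne\hat a)\le\frac{2D+1}B+(4BD+1)(D+1)\epsilon_0\le\frac1{40}+\frac1{40}=\frac1{20}. \tag{4}$$

**Step 4: The rule contradicts measurability.** For $m\ge0$, let $\mu_m$ be the law of $(x,x')=(x,x+B^m\zeta)$. Here $x$ is Haar distributed, and $\zeta$ is independent and uniform on $\Omega\setminus2\Omega$. Both marginals of $\mu_m$ are Haar measure.

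An affine map $\gamma x=\Lambda x+t$ acts on pairs by $(x,\zeta)\mapsto(\Lambda x+t,\Lambda\zeta)$, so it preserves $\mu_m$. This action is ergodic, for the following reason. Modulo any power of two, elementary row operations send every vector with an odd coordinate to $(1,0,0)$. Together with translations, this makes the action transitive on each finite quotient. An invariant $L^2$ function therefore has constant conditional expectations on all these quotients, and is itself constant.

Let $E=\{(x,x'):a^*(x)\ne a^*(x')\}$ and $q_m=\mu_m(E)$. Under $\mu_m$, the two points share their first $m$ digits. Since $a^*$ can be approximated in $L^1$ by functions of finitely many digits, $q_m\to0$. We now show by induction that $q_m\ge1/4$ for all $m$.

*Base case.* The bit $u_0$ makes $\hat a$ unbiased, so it differs at two independent points with probability $1/2$. The law $\mu_0$ is that of two independent points conditioned on an event of probability $7/8$. Using (4) for both points,

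$$q_0\ge\frac{1/2-1/8}{7/8}-\frac1{10}>\frac14.$$

*Inductive step.* Suppose $q_m\ge1/4$, and let $\Phi=\frac1D\sum_j\mathbf 1_E\circ\gamma_j$. Under $\mu_m$ we have $\mathbb E\Phi=q_m$, and (3) gives $\mathbb E\Phi^2\le q_m^2+q_m/16$. By the Cauchy–Schwarz inequality,

$$\mu_m\big(b^*(x)\ne b^*(x')\big)=\mu_m(\Phi>0)\ge\frac{q_m}{q_m+1/16}\ge\frac45.$$

Under $\mu_{m+1}$, the two points share their first digit. This digit is uniform and independent of $(\mathsf sx,\mathsf sx')$, which has law $\mu_m$. A uniformly random parity $\chi_u$ separates two distinct vectors with probability $1/2$. Using (4) again,

$$q_{m+1}\ge\frac12\cdot\frac45-\frac1{10}>\frac14.$$

This contradicts $q_m\to0$. So the Bayesian game has no measurable $\epsilon_0$-equilibrium.

**Step 5: Finite-state realization.** The environment stores $j$ and $x_1$, and produces the digits $(x_h,y_h)$ at stage $h$. The digits $y_h$ are independent and uniform.

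- If $j=0$, then $x_1$ is an independent uniform digit and $x_{h+1}=y_h$.
- If $j\ge1$, write $\gamma_jy=\Lambda_jy+t_j$. The digits of $x$ are determined by the carry recursion
$$C_1=t_j,\qquad \Lambda_jy_h+C_h=x_h+BC_{h+1}.$$

The integer carries satisfy $\|C_{h+1}\|_\infty\le\|C_h\|_\infty/B+\|\Lambda_j\|_\infty+1$, so they stay bounded. The environment is therefore a finite Markov chain.

Each player observes its own state, which consists of its current digit and a *position* in its Bayesian action set. The position starts at zero. While it is zero, the player chooses the next position, and nonzero positions are absorbing. Stage rewards are the Bayesian payoffs at the current positions. This is a non-interfering game.

Under any policy, the conditional law of a player's position at stage $h$ depends only on its own first $h$ digits. Since positions change at most once, these laws converge pointwise to a measurable Bayesian strategy. By Lemma 2 and dominated convergence, $J^i_H$ converges to the Bayesian payoff of the limit strategies.

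Conversely, a player can implement any pure strategy that depends on finitely many digits, by waiting for those digits and then moving. Such strategies approximate a best response in $L^1$.

A uniform Nash $\epsilon_0$-equilibrium would thus give a measurable $\epsilon_0$-equilibrium of the Bayesian game, which Step 4 rules out. ∎

### B.6 Proof of Proposition 1

Each player starts at position 0 and may move once, at any stage, to an absorbing position L or R. Player 1 earns 1 if player 2 is at 0, or if one player is at L and the other at R. Otherwise player 1 earns 0.

In variant (a), player 2 observes player 1's position. In variant (b), there are no observations, but when player 2 moves it is sent to player 1's position, or to L if that position is 0.

Fix $\pi^1$ and $\delta>0$. After some stage, player 1 moves with probability at most $\delta$. Player 2 waits until that stage and then copies player 1's position, going to L if it is 0. The long-run reward is at most $\delta$. So a uniform value would be at most 0.

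Now fix $\pi^2$, and let $q$ be the probability that player 2 ever moves when player 1 stays at 0. Staying forever earns $1-q$. Waiting long enough and then moving to a uniformly random side earns at least $q/2-\delta$. Since $\max(1-q,q/2)\ge1/3$, a uniform value would be at least $1/3$. Hence none exists. ∎

## C Limitations and open directions

Our results are existence statements. They give no bound on the memory or on $H_0$, and approximating the long-run value is undecidable already for one player [24]. The unobservability of rewards also matters: an observed reward can reveal an opponent's state, which is the interference in Proposition 1(a).

Two questions remain open here. The first is whether Theorem 3 extends to a moving environment that all players observe, since the example in Theorem 4 relies on private signals. The second is whether the side constraints of [2, 3] can be handled without ergodicity.
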